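# Span Versus Stability in Parallel Self-Adjusting Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel self-adjusting computation of Anderson, Blelloch, Baweja and Acar records a run in an RSP tree and charges an update by its computation distance. Work is reused only when it stays at the same place in the tree. Sequential systems use memoization to reuse work that has shifted, and are analyzed by the edit distance between traces, which can be far smaller. We ask whether rewriting the program can close this gap.

We show that it can, but in general only at the expense of parallelism. Consider a write-once fork-join algorithm that never repeats a local state and has work $n$ and polylogarithmic span. For every $1\le S\le n$, it has a randomized simulation on RSP trees with expected span $\tilde O(S)$ whose expected computation distance is $\tilde O(n/S)$ times the edit distance. This trade-off is optimal up to polylogarithmic factors for polynomial-work programs with black-box access to a function. In that model, one problem and class of updates admits polylogarithmic span, and admits polylogarithmic computation distance, but no program makes both $o(\sqrt n)$.

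For sequential write-once algorithms we reduce the expected overhead to $O(\log n)$. In the same black-box model this is optimal, and any overhead guaranteed deterministically or with high probability is $\Omega(n^{1/3})$.

## 1 Introduction

Self-adjusting computation turns a static algorithm into a dynamic one by recording a run and repairing the record when the input changes [1, 4]. It works well for *stable* algorithms, whose runs on similar inputs are similar. Which algorithms are stable depends on how two runs are compared.

In the sequential setting, runs are compared by an edit distance [1, 14]. If an update inserts one iteration into a long loop, memoization recognizes the later iterations and reuses them. Memoization was added to change propagation because asymptotic speedups were found to be rare without it [3].

Anderson, Blelloch, Baweja and Acar [5] gave the first framework with update bounds for general nested parallelism. It records a run in an *RSP tree* of read, series and parallel nodes, and it has no memoization. Its cost measure, the *computation distance* $\delta$, compares two trees position by position. Under this measure, inserting an element at the front of a linked list invalidates the whole of the obvious traversal.

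A programmer is free to arrange the same work in a different tree, however, so the example does not show a limit of the framework. In this paper we ask how well the best arrangement can do. Can every algorithm be written so that its computation distance is close to the edit distance $d$ between its traces, which we call the *trace distance*? Can it keep its parallelism when written this way? Earlier work gives reasons to expect parallelism and stability to go together [5, 11]. We show that they can conflict, and determine by how much.

Our upper bounds apply to algorithms that write each memory cell at most once and never repeat a local state (Section 2). Our lower bounds concern algorithms that call a black-box function $F$. They hold for every *solver*, meaning any program in the framework that has polynomial work and computes the required outputs for every $F$, by whatever method. The word size is a sufficiently large multiple of $\log n$.

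**Theorem 1.1 (Trade-off).** *Let $1\le S\le n$.*

1. *Every write-once algorithm with distinct states, work at most $n$ and span at most $s$ has a randomized simulation in the framework with expected work $\tilde O(s^2n)$ and expected span $\tilde O(s^2S)$. For any two inputs at trace distance $d$, it has $\mathbb E[\delta]=\tilde O(s^3d\,n/S)$.*
2. *If $S\le n/8$, there is such an algorithm, calling a black box $F$, with $O(n)$ work and $O(\log^2n)$ span, and a class of updates that change at most two cells and have trace distance $O(\log n)$, for which the following holds. Every solver with expected span at most $S$ has $\mathbb E[\delta]\ge n/(128S)$ for some $F$ and some update in the class.*

For algorithms of polylogarithmic span, the best general overhead at span $S$ is therefore $n/S$, up to polylogarithmic factors. Take the algorithm of part 2 with $S=\lceil\sqrt n\rceil$. By part 1, it has one solver with polylogarithmic span and another with polylogarithmic distance on its updates. Yet every solver has span or distance $\Omega(\sqrt n)$.

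At the sequential end of the trade-off we find the overhead up to a constant factor.

**Theorem 1.2 (Sequential algorithms).**

1. *Every sequential write-once algorithm with work at most $n$ has a randomized simulation with expected work $O(n)$ and $\mathbb E[\delta]=O(d\log n)$. The change propagation algorithm of [5] updates it in $O(d\log^2n)$ expected work.*
2. *There is such an algorithm, calling a black box $F$, with $O(n)$ work and a class of updates with $d=O(1)$, for which every solver has $\mathbb E[\delta]=\Omega(\log n)$ for some $F$ and some update in the class.*

The expectation in part 1 is essential.

**Theorem 1.3 (Tail bounds).** *Consider any solver for the problem of Theorem 1.2(2). If for every $F$ and every update in the class it has $\delta\le D$ with probability at least $1-n^{-2}$, then $D=\Omega(n^{1/3})$. In particular, this holds for deterministic solvers.*

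Our contributions are:

- A simulation that obtains edit-distance bounds from the unmodified primitives of [5].
- A lower bound on span and computation distance together, matching the simulation for algorithms of polylogarithmic span.
- Two lower bounds for history-independent list labeling with an unbounded label set, which give the sequential lower bounds.

### 1.1 Technical Overview

To simulate a sequential algorithm, we hash each of its states to a geometric level and use the levels to cut the run into nested blocks, as in a skip list. The cuts can be made while the algorithm runs, so the blocks can be the subtrees of the RSP tree. An edit changes how a level-$j$ block is divided with probability $O(2^{-j})$, and that block has expected size $O(2^j)$. Each level thus costs a constant in expectation.

To simulate a parallel algorithm, we group its steps into stages and sequence the stages in the same way. A stage tries to run a whole subcomputation in parallel within a budget of about $n/S$ steps. If it fails, it executes one step and leaves the pieces to later stages.

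The matching lower bound uses about $4S$ independent tasks of equal size. An update makes one task depend on all earlier ones, without changing any result. If that update has small computation distance, then part of the task must *already* be placed after the earlier tasks in the original tree. One tree has to serve all the updates, so either many of them are expensive or the tree contains a long chain.

For the sequential lower bounds, we note that positions in an RSP tree label the steps of a run in order. The labels depend only on the current input and the random bits, and every label that changes is paid for in $\delta$.

### 1.2 Related Work

***Parallel change propagation.*** Burckhardt et al. [11] combine parallel and incremental execution and evaluate the combination experimentally. Acar et al. [2] prove bounds for round-synchronous algorithms, and Anderson et al. [5] for nested parallelism. Both analyses bound the update cost of a given program by its computation distance. We instead optimize that distance over all programs. We know of no earlier trade-off between it and the span.

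***Memoization.*** For changes that preserve the order of the surviving calls, memoizing change propagation runs within a logarithmic factor of a trace distance [1]. Ley-Wild et al. [14] formulate such a distance as an edit distance, and ours is a step-level version of this idea. Theorem 1.2 gives a bound of the same kind without memoization.

***Random decompositions.*** Cutting a sequence at hashed levels is due to Pugh and Teitelbaum [17] and underlies skip lists [16]. Hammer et al. [13] use it to build incremental trees from lists. These works decompose data, and the incremental systems among them find reusable pieces through memo tables. We decompose the run itself and reuse pieces only in place.

***List labeling.*** With polynomially many labels, randomized online labeling needs $\Omega(\log n)$ relabelings per insertion [10]. Bender et al. [9] prove a stronger bound for history-independent schemes with linearly many labels. An RSP tree offers unboundedly many positions, so neither result applies here. The $\ell_1$ distortion bound of Andoni and Krauthgamer for the Ulam metric [7] does apply, and gives $\Omega(\log n/\log\log n)$. Lemma 5.2 improves this to $\Omega(\log n)$ for labelings. Polynomial lower bounds are known for deterministic uniquely represented dictionaries [6, 18]. They concern comparison-based search structures, whereas Lemma 5.3 involves no searching and allows arbitrary use of the elements' names.

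### 1.3 Model of Computation

We use the work-span model with binary forking, on words of $\Omega(\log n)$ bits. The notation $\tilde O$ hides factors polylogarithmic in $n$. As in [5], random bits are generated in advance and shared by all runs. We call them the *seed*. Our simulations use a fully random hash function that takes constant time to evaluate. Inputs are chosen independently of the seed, and memory cells that are never accessed cost nothing.

## 2 Framework

We use *algorithm* for an ordinary fork-join computation and *program* for one written in the framework of [5].

***Programs.*** A program keeps changeable data in *modifiables*. The primitive `read` runs a function on the values of modifiables, `write` sets a modifiable, and `par` runs two functions in parallel. Each modifiable is written at most once per run, and the write precedes all of its reads. Information leaves a reader only through modifiables. A dynamically allocated modifiable is used only within the scope that allocated it. Programs are race-free and are deterministic given the seed.

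***RSP trees.*** A run yields a binary tree of S, P and R nodes, and each node executes its own instructions before those of its children. The *position* of an instruction is the path to its node together with its index in that node. Depth-first execution order is the lexicographic order of positions, which is one total order common to all trees. An instruction *precedes* another if it comes first in this order and the two are not in different branches of a P node.

Compare two runs with the same seed. Two read nodes at the same position are *affected* if they read different values and do not lie below another such pair. We call an instruction *touched* if it is executed within an affected read. The computation distance $\delta$ is the number of touched instructions in the two runs. Two runs can diverge only within affected reads, which gives the following.

**Fact 2.1.** *An untouched instruction of either run occurs untouched in the other, with the same position and operands. Precedence between untouched instructions is the same in both runs.*

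Theorem 1.1 of [5] states that change propagation takes $O(\delta+Rh)$ expected work, where $R=O(\delta)$ is the number of affected reads and $h$ bounds the heights of the two trees.

***Algorithms.*** A thread of an algorithm has a local *state*, and the initial state is fixed. States, addresses and memory cells have $O(1)$ words. In state $q$, a thread reads a value $v$ from at most one cell, whose address is determined by $q$. We call the pair $(q,v)$ a *step*. From this pair the thread computes, in constant time, at most one write and one of three outcomes:

- It stops.
- It continues in a state $q_1$.
- It forks threads in states $q_1$ and $q_2$, and continues in a state $q_3$ after both have stopped.

The steps form an ordered tree in which each step has zero, one or three children. A step precedes its descendants, and the first two subtrees of a fork precede the third. The work is the number of steps and the span is the length of a longest chain. An algorithm is *sequential* if it never forks.

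We assume that algorithms are *write-once*. This means that input cells are never written, and every other cell is written at most once, by a step that precedes all of its reads. We also assume *distinct states*, meaning that no state occurs twice in a run. For a terminating sequential write-once algorithm this is automatic, since a repeated state would read the same values again and loop forever.

**Definition 2.2 (Trace distance).** The *trace* of a run lists its steps in preorder. The *trace distance* $d$ between two inputs is the least number of insertions and deletions that turn one trace into the other.

When comparing two sequences, we fix a longest common subsequence and call its members *matched*. The distance is then the number of unmatched members of the two sequences.

A *simulation* of an algorithm is a program that keeps each cell in a statically allocated modifiable and performs the same writes to these cells. It may use further modifiables of its own.

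## 3 Simulation Algorithm

Both simulations repeatedly call a deterministic procedure `Stage(q, out)`. It may access static modifiables and private ones, and it writes to `out` either the next state or a final symbol $\top$. Suppose that a run has at most $N\ge2$ stages, all starting from different states, and let $H=\lceil\log_2N\rceil$.

***Sequencing stages.*** The hash function gives each state an independent level in $\{0,\dots,H-1\}$, with $\Pr[\mathrm{level}(q)\ge j]=2^{-j}$ for $j<H$. We set $\mathrm{level}(\top)=H$. A call `Block(j, q, out)` runs stages from $q$ until one of them produces a state of level at least $j$, and writes that state to `out`. The simulation calls `Block` with $j=H$ on the initial state.

**Algorithm 1: Sequencing stages**

```
function Block(j, q, out)
  if j = 0 then Stage(q, out)
  else
    local mid ← alloc_mod(state)
    par(Block(j-1, q, mid), skip)     // gives the call its own subtree
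    with read(mid) as q' do
      if level(q') ≥ j then write(out, q')
      else Block(j, q', out)
```

***Sequential algorithms.*** Here a stage executes one step, and produces $\top$ if the step stops.

***Parallel algorithms.*** Fix a budget $M\ge1$, and call a step *heavy* if its subtree has more than $M$ steps. A static array `Next`, indexed by states, records the state that follows a subtree in preorder. The simulation begins by writing $\top$ to the entry of the initial state.

**Algorithm 2: One stage of a parallel algorithm**

```
function Stage(q, out)
  with read(Next[q]) as z do
    run a trial of the subtree of q with budget M
    if the trial finishes then
      perform its buffered writes in parallel
      write(out, z)
    else
      execute the single step at q, obtaining states q_1, ..., q_c
      write(Next[q_i], q_{i+1}) for each i < c
      write(Next[q_c], z)
      write(out, q_1)
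```

A *trial* proceeds in rounds. Each round executes all steps of the subtree whose predecessors in the subtree have been executed. Writes go to a private buffer, and reads consult the buffer before the static cells. The trial gives up if the number of executed steps would exceed $M$. It therefore takes at most $s$ rounds, and finishes exactly when the step at $q$ is not heavy.

A trial holds $O(M)$ words of data: the ready states, the pending joins and the buffer. One round takes polylogarithmic time on a PRAM with $O(M)$ processors and memory. Implementing memory access by sorting networks [8] turns the round into a fixed layered circuit of polylogarithmic depth with $\tilde O(M)$ word gates, some of which conditionally fetch a static cell. We allocate one modifiable per wire and evaluate each layer by a parallel loop of reads. A stage thus has work $\tilde O(sM)$ and span $\tilde O(s)$.

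## 4 Analysis

The *record* of a stage consists of its starting state and the address-value pairs it reads from static modifiables. Stages with equal records execute identically. We first analyze Algorithm 1 in terms of records.

**Lemma 4.1.** *Suppose each stage has work at most $C$ and span at most $\sigma$. Then Algorithm 1 has expected work $O(CN)$ and expected span $O(\sigma N)$. If the record sequences of two runs differ by $\Delta$ insertions and deletions, then $\mathbb E[\delta]=O(C\Delta\log N)$.*

*Proof.* Let the *rank* $\rho(e)$ of a stage $e$ be the level of the state it produces. Matched stages have equal ranks. Within one run, the ranks of the non-final stages are independent and have mean at most $1$.

Cut a run after every stage of rank at least $j$, and call the pieces *$j$-blocks*. The $0$-blocks are single stages and the only $H$-block is the whole run. A call to `Block` with parameter $j$ at the start of a $j$-block $B$ executes exactly $B$. The number of blocks of levels $0,\dots,j$ within $B$ is
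$$\|B\|=j+1+\sum_{f\in B,\ f\text{ not last in }B}\bigl(1+\rho(f)\bigr),$$
and the call performs $O(\|B\|)$ work outside its stages. For the whole run, $\mathbb E\|B\|=O(N)$. This gives the bounds on work and span.

Now consider two runs. Call $j$-blocks $B$ and $B'$, one from each, *aligned* if:

- they are executed at the same position, outside all affected reads;
- they start in the same state and end in the same state; and
- they contain the same matched stages.

The two $H$-blocks are aligned. An aligned pair with $j\ge1$ is *broken* if either block contains an unmatched stage of rank exactly $j-1$.

Suppose an aligned pair is not broken. Then $B$ and $B'$ contain the same stages of rank $j-1$, in the same order, and these stages end all but the last of their $(j-1)$-blocks. The successive values of `mid` at level $j$ are therefore equal in the two runs, and none of the reads of them is affected. Since the matching preserves order, the $(j-1)$-blocks are pairwise aligned.

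Descend in this way from the $H$-blocks, stopping at broken pairs and at level $0$. The pairs where we stop are disjoint and contain all touched instructions. A pair at level $0$ is either a matched stage, which costs nothing, or two unmatched stages, which cost $O(C)$.

For an unmatched non-final stage $e$, let $B(e)$ be the $(\rho(e)+1)$-block that contains it in its own run. Every broken pair has the form $(B(e),B')$ for some such $e$, and different pairs have different $e$. A matched stage that is not last in $B'$ has rank at most $\rho(e)$, so it is not last in $B(e)$ either. Hence
$$\|B'\|\le\|B(e)\|+\sum_{f\in B'\text{ unmatched, not last}}\bigl(1+\rho(f)\bigr).$$
Summing over the pairs gives
$$\delta=O(C)\cdot\Bigl(\Delta+\sum_e\bigl(\rho(e)+\|B(e)\|\bigr)\Bigr),$$
where $e$ ranges over the unmatched non-final stages of both runs.

It remains to show that $\mathbb E\|B(e)\|=O(H)$. Condition on $\rho(e)=j-1$, which has probability at most $2^{1-j}$. A non-final stage $f$ at distance $t\ge1$ from $e$ lies in $B(e)$ only if the $t-1$ stages between them have rank less than $j$. This event is independent of $\rho(f)$. For $j<H$, the conditional expectation of $\|B(e)\|$ is therefore at most
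$$2j+1+4\sum_{t\ge1}(1-2^{-j})^{t-1}=O(2^j).$$
For $j=H$ it is $O(N)=O(2^j)$. Each of the $H$ values of $j$ contributes $O(1)$. ∎

*Proof of Theorem 1.2(1).* Apply Lemma 4.1 with $N=n$, $C=O(1)$ and $\Delta=d$.

For change propagation we also need the height of the tree. The path to a stage $e$ descends through $H$ levels. It passes one more call for each earlier stage whose rank is at least that of all stages between it and $e$. Scanning backward from $e$, each such stage raises the maximum rank seen with probability at least $1/2$, until that rank is $H-1$. With high probability only $O(\log n)$ stages have rank $H-1$. Each call adds constant height, so Chernoff bounds and a union bound give $h=O(\log n)$ with probability $1-O(n^{-3})$. Both $h$ and $\delta$ are always $O(n\log n)$. The bound of [5] is thus $O(d\log^2n)$ in expectation. ∎

We now turn to Algorithm 2.

**Lemma 4.2.** *The stages of Algorithm 2 simulate the given algorithm. A run has at most $1+3sn/M$ stages, and inputs at trace distance $d$ have $\Delta\le4s^2d$.*

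*Proof.* Ancestors of heavy steps are heavy. By induction along the run, the following hold:

- Stages start at the root and at the children of heavy steps, in preorder.
- `Next[q]` is the first state after the subtree of $q$, or $\top$ if there is none.
- When the stage at $q$ starts, exactly the writes of the steps before $q$ in preorder have been performed.

A non-input cell read by a trial is written by a preceding step. That step either comes before $q$ in preorder or was executed in an earlier round of the trial. So every read finds the correct value. Each entry of `Next` is written at most once because states are distinct.

Heavy steps of equal depth have disjoint subtrees, and there are at most $s$ depths. There are thus at most $sn/M$ heavy steps, which bounds the number of stages.

For the last claim, assume $d\ge1$. Call a step *clean* if every step in its subtree is matched. Each unmatched step has at most $s$ ancestors, counting itself, so at most $sd$ steps of the two runs are not clean. A clean step has the same subtree in both runs, because a step determines the states of its children and each state occurs once. In particular, neither root is clean, and there are at most $3sd$ maximal clean subtrees.

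Discard the steps that are not clean, and those on the rightmost path of a maximal clean subtree. This discards at most $4s^2d$ steps. For a remaining step $e$, both its parent and the first step after its subtree lie in the same maximal clean subtree as $e$. They are therefore the same in the other run, as is the parent's subtree. If $e$ starts a stage in its own run, it starts a stage with the same record in the other. These stages start at matched steps, so they occur in the same order in both runs. They form a common subsequence that omits only stages at discarded steps. ∎

*Proof of Theorem 1.1(1).* Take $M=\lceil n/S\rceil$. By Lemma 4.2, we may apply Lemma 4.1 with $N=O(sS)$, $C=\tilde O(sn/S)$, $\sigma=\tilde O(s)$ and $\Delta\le4s^2d$. ∎

## 5 Lower Bounds

***Setting.*** Let $W$ bound the worst-case work of a solver, and let words have $w\ge\log_2(Wn^3)$ bits. For polynomial $W$, it suffices that $w=O(\log n)$. There are up to $K$ *tasks* of size $m$, where $Km\le n$, and a black box
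$$F:[K]\times\{0,1\}^w\times[m]\to\{0,1\}^w.$$
An input specifies a *shape*, which is a set of tasks with acyclic predecessor sets $P(x)$, and a word $y_x$ for each task $x$. The key and the result of task $x$ are
$$k_x=y_x\oplus\bigoplus_{p\in P(x)}r_p,\qquad r_x=\bigoplus_{t=1}^mF(x,k_x,t).$$
A solver must output every $r_x$. We call $F(x,k_x,1),\dots,F(x,k_x,m)$ the *essential calls* of $x$. A solver may execute them many times, and may make other calls as well.

Our shapes have at most $K$ pairs $(x,p)$ with $p\in P(x)$, and no predecessor of a task depends on another predecessor of that task. Given $F$ and a key for every task, each shape has exactly one input with those keys. Our updates change the shape and keep the keys.

We choose $F$ and the keys uniformly and independently. The next lemma adapts the standard argument that chained calls to a random function must be made in order (see, e.g., [15]).

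**Lemma 5.1.** *Fix a solver, its seed and a shape. Every essential call is executed. With probability at least $1-n^{-2}$, for all $x$ and all $p\in P(x)$, every execution of an essential call of $x$ is preceded by an execution of each essential call of $p$.*

*Proof.* If an essential call of $x$ were not executed, changing its value would change $r_x$ without changing the run.

For fixed $F$, the keys and the words $y$ determine each other bijectively, so $y$ is uniform and independent of $F$. Fix $x$, $p\in P(x)$ and $t\in[m]$. The key $k_p$ is determined by $y$ and the values of $F$ on tasks other than $p$. We may therefore condition on $y$ and on all values of $F$ except $u=F(p,k_p,t)$. Then $u$ is uniform, and $k_x$ is the exclusive-or of $u$ with a fixed word.

Let $Q$ be the set of instructions that neither execute the call $F(p,k_p,t)$ nor are preceded by an execution of it. This set is closed under taking predecessors, and every value an instruction uses comes from the input, the seed or a predecessor. By induction in depth-first order, $Q$ and its operands do not depend on $u$. As $Q$ contains at most $W$ calls, the probability that one of them uses the key $k_x$ is at most $W2^{-w}\le n^{-3}$. There are at most $n$ triples $(x,p,t)$, and a union bound finishes the proof. ∎

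### 5.1 Span and Distance

*Proof of Theorem 1.1(2).* Let $K$ be the least power of two with $K\ge4S$, and let $m=\lfloor n/K\rfloor\ge n/(16S)$. For $j\in[K]$, shape $j$ has all $K$ tasks, with $P(j)=\{1,\dots,j-1\}$ and all other predecessor sets empty. Its input $I_j$ consists of $j,y_1,\dots,y_K$. Update $j$ replaces $I_1$ by $I_j$, which changes only the index and $y_j$.

The algorithm places the tasks at the leaves of a complete binary tree. To *run* an internal node, it runs the two children in parallel and stores the exclusive-or of their results. To run a leaf $x$, it evaluates task $x$ with key $y_x$ by divide and conquer. On input $I_j$, the algorithm first runs, in order, the subtrees that hang to the left of the path to leaf $j$. It then computes $k_j$, evaluates task $j$, and runs the subtrees that hang to the right. States record the current node or interval, so they are distinct, and the states within a subtree or a task evaluation do not depend on the index in the input.

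The work is $O(n)$ and the span is $O(\log^2n)$. The traces on $I_1$ and $I_j$ share all task evaluations and all subtrees that contain neither leaf $1$ nor leaf $j$, in the same order. There remain $O(1)$ steps for each node on two paths, so $d=O(\log n)$.

Now fix a solver. Let $T_j$ be its tree on $I_j$, and let $\delta_j$ be the computation distance of update $j$. With probability at least $1-K/n^2\ge1/2$, the conclusion of Lemma 5.1 holds for all $K$ shapes. We claim that in this event
$$\operatorname{span}(T_1)+\frac2m\sum_{j=1}^K\delta_j\ \ge\ K.\tag{1}$$

Let $j_1<\dots<j_b$ be the indices with $\delta_j<m/2$. Each other index contributes at least $1$ to the second term of (1), so it suffices to find a chain of $b$ instructions in $T_1$.

For each $a\le b$, choose an essential call $c_a$ of task $j_a$ such that no execution of $c_a$ is touched by update $j_a$, or by update $j_{a+1}$ if $a<b$. This is possible because the two updates together touch fewer than $m$ instructions.

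Let $u_b$ be an execution of $c_b$ in $T_1$. Suppose we have found an execution $u_a$ of $c_a$ in $T_1$, where $a>1$. It is untouched by update $j_a$, so it also occurs in $T_{j_a}$. There, task $j_{a-1}$ is a predecessor of task $j_a$, so some execution $u_{a-1}$ of $c_{a-1}$ precedes $u_a$. This execution is also untouched by update $j_a$. By Fact 2.1, it occurs in $T_1$ and precedes $u_a$ there. We obtain a chain $u_1,\dots,u_b$, which proves (1).

Suppose that for every $F$ the solver has expected span at most $S$ on each input, and expected distance at most $D$ on each update. Taking expectations in (1) gives $S+2KD/m\ge K/2$. Since $S\le K/4$, we get $D\ge m/8\ge n/(128S)$. ∎

These updates are easy for a hand-written dynamic algorithm. Using the stored tree of results, it recomputes $k_j$ in $O(\log n)$ work and finds that nothing has changed.

### 5.2 List Labeling

A *list* is a sequence of distinct elements of $[n]$. A *labeling scheme* is a random function that gives the elements of each list labels from a totally ordered set, increasing along the list. For lists $a$ and $b$, let $c(a,b)$ count the elements that belong to only one of them or have different labels in the two. This count satisfies the triangle inequality.

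Let $C_1$ and $C_2$ be the maxima of $\mathbb E[c(a,b)]$ and $\mathbb E[c(a,b)^2]$ over all pairs of lists that differ by one insertion. Both are at least $1$.

**Lemma 5.2.** *Every labeling scheme has $C_1=\Omega(\log n)$.*

*Proof.* Take a uniformly random list of length $N$ and delete its $i$th element. For $j\ne i$, let $\gamma(N,i,j)$ be the probability that this changes the label of the $j$th element. Let $\Gamma(g)$ be the sum of $\gamma(N,i,j)$ over all triples with $N\le n$ and $|i-j|=g$. There are at most $n^2$ pairs $(N,i)$, so $\sum_g\Gamma(g)\le n^2C_1$.

Fix $1\le g\le n/8$ and $1\le u,v\le n/4$. Take a uniformly random list $UXYV$ with $|U|=u$, $|V|=v$ and $|X|=|Y|=2g-1$. Let $x$ and $y$ be the middle elements of $X$ and $Y$. Consider four sequences of deletions:
$$UXYV\to UYV,\qquad UYXV\to UYV,\qquad UXYV\to UXV,\qquad UYXV\to UXV.$$
In each, remove one of $X,Y$ by repeatedly deleting its element adjacent to the other. Every deletion is then made in a uniformly random list, at distance exactly $g$ from the middle element of the surviving part.

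One of these $4(2g-1)$ deletions must relabel that middle element. Otherwise $x$ and $y$ would each have the same label in $UXYV$ and $UYXV$, where they appear in opposite orders. So the corresponding probabilities $\gamma$ sum to at least $1$.

Now sum over $u$ and $v$. For each of the $4(2g-1)$ deletions, different pairs $(u,v)$ give different pairs $(N,i)$. Hence $8g\,\Gamma(g)\ge\lfloor n/4\rfloor^2$, and
$$n^2C_1\ \ge\ \frac{\lfloor n/4\rfloor^2}{8}\sum_{g\le n/8}\frac1g=\Omega(n^2\log n).\qquad∎$$

For the second bound we use the fact that the random transposition walk has spectral gap $2/n$, due to Diaconis and Shahshahani [12]. Equivalently, every real function $f$ on permutations of $[n]$ satisfies
$$\operatorname{Var}f(a)\le\frac n4\,\mathbb E\bigl(f(a)-f(a')\bigr)^2,\tag{2}$$
where $a$ is uniform and $a'$ is obtained by exchanging the entries at two independent uniform indices.

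**Lemma 5.3.** *Every labeling scheme has $C_1C_2\ge n/1280$.*

*Proof.* Let $\kappa=\lceil4C_1\rceil\le5C_1$. If $n<2\kappa$, then $C_1>n/10$ and we are done. Otherwise let $g=\lfloor n/(2\kappa)\rfloor$, so that $\kappa g\ge n/4$. Divide the first $2\kappa g$ indices into $\kappa$ consecutive windows of length $2g$.

Fix the randomness of the scheme, and let $a$ be a uniform permutation. Let $\theta_t$ be a median of the label at the $g$th index of window $t$, and define
$$f_t(a)=\#\{\text{indices in window }t\text{ whose label is at most }\theta_t\}-g.$$
If the $g$th label is at most $\theta_t$ then $f_t\ge0$, and if it is at least $\theta_t$ then $f_t\le0$. So $0$ is a median of $f_t$. A median minimizes the mean absolute deviation, and therefore $\mathbb E_a|f_t|\le\sqrt{\operatorname{Var}_af_t}$.

Exchanging two entries takes two deletions and two insertions. The number of indices whose label changes is at most the sum of the four counts $c$, and this number bounds $\sum_t|f_t(a)-f_t(a')|$. Averaging over the scheme as well, we get $\mathbb E\sum_t(f_t(a)-f_t(a'))^2\le16C_2$. By (2) and the Cauchy–Schwarz inequality,
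$$\mathbb E\sum_t|f_t(a)|\le2\sqrt{\kappa nC_2}.\tag{3}$$

Let $b$ be $a$ with its first $g$ elements moved to the end. This takes $2g$ edits, so $\mathbb E[c(a,b)]\le2gC_1\le\kappa g/2$.

The $g$ elements in the second half of window $t$ in $a$ occupy its first half in $b$. Of these, $\max(f_t(a),0)$ have label at most $\theta_t$ in $a$, and $\max(-f_t(b),0)$ have label above $\theta_t$ in $b$. All the others change label. Since $b$ is also uniform, (3) gives
$$\frac{\kappa g}2\ \ge\ \mathbb E[c(a,b)]\ \ge\ \kappa g-2\sqrt{\kappa nC_2}.$$
Thus $2\sqrt{\kappa nC_2}\ge n/8$, so $\kappa C_2\ge n/256$. The lemma follows from $\kappa\le5C_1$. ∎

*Proof of Theorems 1.2(2) and 1.3.* Take $K=n$ and $m=1$. A shape is a list of tasks, in which each task after the first has the previous one as its only predecessor. The input stores the head of the list and, in one cell per task $x$, its successor and $y_x$. The algorithm walks the list, keeping the current task and the previous result as its state. An update inserts or deletes one task and keeps all keys. It alters only the steps for that task and its two neighbors, counting the read of the head as a neighbor of the first task. So $d\le5$.

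Fix a solver. For $i=1,2$, let $D_i$ be the maximum of $\mathbb E[\min(\delta,n)^i]$ over all $F$ and all updates, where the expectation is over the seed.

We define a labeling scheme whose randomness consists of $F$, the keys and the seed. Given a list, run the solver on its input, and label each task with the first position at which its essential call is executed. If the conclusion of Lemma 5.1 holds for this list, the labels increase. If it does not, replace them by any increasing labels.

Consider lists $a$ and $b$ that differ by one insertion. With probability at least $1-2n^{-2}$, neither labeling was replaced. In that case, by Fact 2.1, a task in both lists keeps its label unless an execution of its essential call is touched. So $c(a,b)\le\delta+1$. Since always $c(a,b)\le n$, we obtain
$$C_1\le D_1+2,\qquad C_2\le2D_2+4.$$
Lemma 5.2 gives $D_1=\Omega(\log n)$, which proves Theorem 1.2(2).

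Under the hypothesis of Theorem 1.3, we have $D_1\le D+1$ and $D_2\le D^2+1$. Lemma 5.3 then gives $(D+3)(2D^2+6)\ge n/1280$, so $D=\Omega(n^{1/3})$. ∎

## 6 Conclusion

We have measured what RSP trees lose by reusing work only in place. For sequential write-once algorithms the loss is a logarithmic factor in expectation. For write-once algorithms with distinct states and polylogarithmic span, it is a factor $\tilde O(n/S)$ at span $\tilde O(S)$. In the black-box model, the first bound is tight up to a constant and the second up to polylogarithmic factors. Since the lower bounds concern the computation distance itself, they also apply to any faster propagation algorithm that still re-executes affected reads in full.

We have not determined the best dependence on $s$ in Theorem 1.1, or whether the exponent $1/3$ in Theorem 1.3 is optimal.
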